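# A Memory Threshold for Learning Efficient Correlated Equilibria from a Public Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common random signal lets payoff-based learners coordinate on an efficient joint distribution. However, an agent who sees the signal can also use it to predict the others and deviate. We show that limited memory removes this obstacle. Suppose agents have $m$ bits of memory and the signal carries $b$ bits per stage. We measure regret against advisers with $M$ bits of memory who observe the signal, all past play, and their own agent's state. We give a completely uncoupled rule that plays an approximately efficient, approximate correlated equilibrium and has small regret whenever $M\le cmb$. The result assumes synchronized agents who know the action sets and follow the rule, noiseless payoffs with a strongly connected influence graph, large $m$, and $b$ between a constant and a small power of $m$. It needs no mediator, side channel, or computational assumption. Conversely, any rule with sufficiently small regret against memory $Cmb$ stays near the convex hull of the Nash equilibria. The constants $c$ and $C$ do not depend on $m$ or $b$.

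## I. Introduction

Correlated equilibria are attractive targets for the control of multiagent systems. They can be more efficient than every Nash equilibrium, and they are self-enforcing: each agent's action is optimal given what that agent knows [1]. Both properties usually rest on a mediator who sends private recommendations. This paper asks whether agents who observe only their own payoffs and a public signal can learn behavior with both properties.

No-regret procedures drive empirical frequencies to the set of correlated equilibria [2], [3]. Marden [4] selects an efficient point, again in empirical frequency, through a deterministic cycle. Borowski, Marden, and Shamma [5] point out that cycles can be exploited. They add a common random signal and obtain a joint strategy that, in most stages, is the most efficient coarse correlated equilibrium on a prescribed grid, provided the grid contains one. Public signals have also been used to learn fair allocations [6], and recent work selects efficient equilibria with one bit of explicit communication per round [7].

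A public signal does not by itself prevent exploitation. Consider Shapley's game, a variant of which motivates [5]:

| | 0 | 1 | 2 |
|---|---|---|---|
| **0** | 1, 0 | 0, 1 | 0, 0 |
| **1** | 0, 0 | 1, 0 | 0, 1 |
| **2** | 0, 1 | 0, 0 | 1, 0 |

The unique Nash equilibrium pays each player $1/3$. The uniform distribution on the six nonzero cells is a correlated equilibrium that pays each player $1/2$. Suppose it is produced as in [5], with each action a fixed function of the signal. Once Row has identified Column's function, Row can earn $1$ in every stage. The distribution is an equilibrium only for an agent who ignores what the signal reveals.

We show that a different use of the same signal withstands deviations that have far more memory than the learning rule itself. Each agent compresses every signal to one action using a private key, stores that action, and plays it later. Storing the action takes a constant number of bits. A deviator lacks the other keys, and must store a constant fraction of the signal to predict the other actions.

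For agents with $m$ bits of memory and a $b$-bit signal, the resulting threshold has order $mb$, provided $m$ is large and $b$ lies between a constant and a small power of $m$. Below the threshold, approximately efficient correlated play can be learned with small regret in any interdependent game (Theorem 1). Above it, small regret forces play toward mixtures of Nash equilibria (Theorem 2). As a consequence, when both rules and deviations use $O(\log t)$ bits at time $t$, the real-valued signal of [5] supports convergence to the efficient correlated equilibria, while a signal of fixed length supports only mixtures of Nash equilibria (Corollary 1). These are regret guarantees. They do not cover an agent who sabotages the learning procedure.

Several lines of work are close to ours. Dodis, Halevi, and Rabin [8] replace the mediator in two-player games by cryptographic cheap talk, which requires a hardness assumption and a conversation before each play. Maurer's bounded storage model [9] derives unconditional secrecy from a public random string, and supports oblivious transfer [10], [11]. We use these ideas together with the secure computation protocol of [12]. Applied directly, they need communication for every sample of the equilibrium. Here each message occupies stages of the game, so the communication per sample must be close to zero.

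The main task is therefore to expand short keys into many samples of an *arbitrary* joint distribution without interaction. Pseudorandom correlation generators [13], [14] do this under computational assumptions. Most treat additive or linear correlations, and general correlations have been handled using obfuscation; see [15]. We give an unconditional, approximate construction for every finite distribution, secure against bounded memory.

Finally, Bavly and Neyman [16] and Bavly and Peretz [17] study correlation that is concealed from an opponent with bounded memory. The latter bound it by the ratio of the players' memory capacities. Theorem 2 adapts this principle, in the form of prediction from a short window [18], to a public signal. Theorem 1 shows that the resulting factor $b$ is attained, even when each agent's action must be concealed from the agents it is correlated with.

## II. Background

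We consider a finite game with agents $N=\{1,\dots,n\}$, $n\ge2$, action sets $\mathcal A_i$, joint action set $\mathcal A$, and utilities $U_i:\mathcal A\to[0,1]$. Utilities extend to distributions by expectation. We write $\|\cdot\|$ for total variation distance and take logarithms in base two.

A distribution $q\in\Delta(\mathcal A)$ is an *$\varepsilon$-correlated equilibrium* if, for every $i$ and every $h:\mathcal A_i\to\mathcal A_i$,
$$\sum_a q(a)\,[U_i(h(a_i),a_{-i})-U_i(a)]\le\varepsilon .$$
Let $\mathrm{OPT}$ be the largest value of $\sum_iU_i(q)$ over exact correlated equilibria. The maximizers are called *efficient*.

**Definition 1.** Draw an arc $j\to i$, for $j\ne i$, if $|U_i(a_j',a_{-j})-U_i(a)|\ge\theta$ for some $a$ and $a_j'$. The game is *$\theta$-connected* if this directed graph is strongly connected.

In an *interdependent* game [19], [5], every nonempty proper subset of agents can, at every joint action, change the payoff of some agent outside the subset. Changing one action at a time shows that such a game is $\theta$-connected for all small $\theta>0$.

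The game is repeated at times $t=1,2,\dots$. Before each stage, everyone observes an independent uniform signal $z(t)\in\{0,1\}^b$.

**Definition 2.** Under a *rule with memory $m$*, agent $i$ has a state $x_i(t)\in\{0,1\}^m$. It selects $a_i(t)$ from $(x_i(t),z(t))$, and selects $x_i(t+1)$ from $(x_i(t),z(t),a(t))$. Both choices may depend on $t$ and on fresh private randomness. The rule is *completely uncoupled* if it does not depend on the utility functions and the update uses $a(t)$ only through $a_i(t)$ and $U_i(a(t))$.

Thus a completely uncoupled rule may depend on the action sets and on the agent's index. We write $\bar q_H=\frac1H\sum_{t\le H}\mathrm{Law}(a(t))$.

**Definition 3.** An *adviser with memory $M$* for agent $i$ has a state $y(t)\in\{0,1\}^M$. At time $t$ it observes
$$O(t)=(y(t),x_i(t),z(t),a_i(t))$$
and suggests an action $\hat a_i(t)$. It then observes $a(t)$ and updates its state. The *regret* against this adviser is
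$$\mathrm{Reg}_H=\frac1H\sum_{t\le H}\mathbb E\,[U_i(\hat a_i(t),a_{-i}(t))-U_i(a(t))].$$

An adviser knows the game and the rule. It may randomize, depend on $t$, and perform unlimited computation. Only the information it carries between stages is bounded. As usual for regret, suggestions do not affect play. This is a form of wide-range regret [20] in which deviations also see the signal and the agent's state.

An outside observer is treated as an adviser for a dummy agent $0$ with one action and one state.

To measure what an adviser can predict, fix $q\in\Delta(\mathcal A)$ and draw $a^*(t)$ from $q(\cdot\mid a_i(t))$ with fresh randomness. If $q$ gives $a_i(t)$ probability zero, use any fixed distribution with that $i$-th action. The *leakage* is
$$\Lambda(t)=\|\mathrm{Law}(O(t),a(t))-\mathrm{Law}(O(t),a^*(t))\|.$$
Zero leakage means that the adviser has exactly the beliefs that a mediator drawing from $q$ would induce.

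## III. A Learning Algorithm for Self-Enforcing Correlated Play

### A. Preliminaries

Fix $\varepsilon,\theta\in(0,1)$ and set
$$\delta=\varepsilon/7,\qquad \eta=1/\lceil\max(1/\theta,\,2n/\varepsilon)\rceil,\qquad R=|\mathcal A|/\eta,\qquad r=\lceil\log(R/\delta)\rceil .$$

The agents will select a target $q$ whose probabilities are multiples of $1/R$. Let $\Omega=\{1,\dots,R\}$, and choose $\alpha=(\alpha_1,\dots,\alpha_n):\Omega\to\mathcal A$ carrying the uniform distribution to $q$. Let $\alpha_0$ be constant. For $0\le i\le n$, let $\sigma_i$ be a permutation of $\Omega$ whose cycles are the nonempty level sets of $\alpha_i$. A random power of $\sigma_i$ keeps agent $i$'s action and approximately resamples the others' actions.

To obtain short keys, we imitate these permutations by simpler ones. A permutation $\tau$ of $\mathbb F_2^d$ is *triangular* if each coordinate has the form $\tau(x)_l=x_l+h_l(x_1,\dots,x_{l-1})$.

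**Lemma 1.** *Let $(\sigma_s)_{s\in\mathcal S}$ be a nonempty finite family of permutations of $\Omega$, and let $d=\lceil 2\,R!\,\ln(|\mathcal S|/\delta)\rceil$. There are triangular permutations $\tau_s$ of $\mathbb F_2^d$ and a map $\phi:\mathbb F_2^d\to\Omega$ such that, for all but a fraction $\delta$ of the points $x$,*
$$\phi(\tau_s x)=\sigma_s\phi(x)\quad\text{for every }s\in\mathcal S .$$

This is a finite statement of the weak containment type studied by Abért and Elek [21]. The Appendix gives a direct proof.

Apply Lemma 1 to the powers $\sigma_i^v$, for $0\le i\le n$ and $0\le v<2^r$, and call the resulting permutations $\tau_{i,v}$. The dimension $d$ does not depend on $q$. All these choices are fixed in advance for each of the finitely many targets.

Part of each signal is read as $L$ *lanes* $z=(z^1,\dots,z^L)$, where each lane is an $r$-bit integer and $L\ge2$ is a power of two. Let $\mathcal P$ be the space of maps $\mathbb F_2^{rL}\to\mathbb F_2^d$ whose $l$-th coordinate is a multilinear polynomial of degree at most $2^{l-1}r$. For independent uniform $W\in\mathcal P$ and $J\in\{1,\dots,L\}$, define the *keys*
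$$K_i(z)=\tau_{i,z^J}(W(z)),\qquad 0\le i\le n. \tag{1}$$
Agent $i$'s signal-based strategy is $z\mapsto\alpha_i(\phi(K_i(z)))$. The key $K_0$ is used only in the analysis.

**Lemma 2.** *The keys have the following properties.*

*(a) Each $K_i$ is uniform on $\mathcal P$ and independent of $J$. The coefficients of all keys can be computed from $(W,J)$ by a Boolean circuit of size polynomial in $L$.*

*(b) For each $i$, the joint action produced by $z$ equals $F_i(K_i(z),z^J)$ for a fixed function $F_i$. If $Q_i(\xi)$ is the law of $F_i(\xi,v)$ for uniform $v$, then for uniform $\xi\in\mathbb F_2^d$,*
$$\mathbb E\,\|Q_i(\xi)-q(\cdot\mid\alpha_i(\phi(\xi)))\|\le2\delta .$$

### B. Informal algorithm description

Time is divided into periods, each with a short *talk phase* and a long *play phase*. A batch of actions passes through three periods.

– *Recording.* During the first play phase, each agent stores a few randomly chosen parts of the signal.

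– *Key generation and compression.* In the next talk phase, the agents use these records to generate the keys (1), without anyone learning $J$. Messages travel through payoffs. During the play phase that follows, each agent applies its key to each signal and puts the resulting action in a queue.

– *Play.* In the third period, the queued actions are played.

Successive batches overlap, so every play phase performs all three tasks. The delay is essential. An adviser must decide what to remember about a batch of signals before any action based on those signals has been played.

### C. Formal algorithm description

A play phase lasts $T=\lfloor\delta m/(6|\mathcal A|)\rfloor$ stages. Let $L$ and $B$ be the largest powers of two with $rL\le b/2$ and $B^2\le Tb/2$. The first $rL$ bits of each signal form its lanes. Over a play phase, the first $B^2$ of the remaining bits fill a $B\times B$ matrix $X$. Arithmetic on bits is in $\mathbb F_2$.

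Key generation uses $\mu$ *links*, each with a designated sender and a different receiver. Each AND gate of the circuit in Lemma 2 uses one *product link* for every ordered pair of distinct agents. Each output bit uses one *pad link* for every unordered pair. We allocate enough links for any target, and set $\lambda=\mu+\lceil2\log(1/\delta)\rceil$.

**Talk phase.**

*1) Survey.* The agents play every joint action once, in a fixed order. We call this a *sweep*. Agent $i$ stores the table $\hat U_i=\eta\lfloor U_i/\eta\rfloor$.

The agents can now broadcast bits. Identify each action set with a cyclic group. The speaker sets a flag equal to its bit, and all other flags start at $0$. In each of $n-1$ rounds, there is one sweep for each agent $j$, during which $j$ adds its flag to its scheduled action. Any agent whose rounded payoff differs from its table entry for the scheduled joint action sets its flag to $1$. The final flag is the received bit.

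*2) Selection.* The agents broadcast their tables. Among the $2\eta$-correlated equilibria of $\hat U$ whose probabilities are multiples of $1/R$, they select the first, in a fixed order, that maximizes $\sum_i\hat U_i$. This is the target $q$.

*3) Opening the links.* In the previous play phase, the sender of each link recorded a list $\rho$ of $\lambda$ rows of $X$, and the receiver recorded a list of $\lambda$ columns. The sender broadcasts $\rho$.

- On a pad link, the receiver broadcasts its list $\kappa$. Both compute the pad $p=\sum_lX[\rho_l,\kappa_l]$.
- On a product link, the receiver draws a uniform bit $e$ and a fresh uniform decoy list. It broadcasts $(\kappa^0,\kappa^1)$, where $\kappa^e$ is the recorded list and $\kappa^{1-e}$ is the decoy. Put $w_h=\sum_lX[\rho_l,\kappa^h_l]$. The sender computes $w_0$ and $f=w_0+w_1$. The receiver computes $w_e$.

Every product link satisfies
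$$w_0+w_e=ef. \tag{2}$$

*4) Key generation.* This step is the protocol of [12] with precomputed transfers [22]. Each wire of the circuit is represented as a sum of $n$ shares, one per agent. Each agent draws uniform initial shares of all bits of $(W,J)$. Constants and XOR gates are handled locally.

At an AND gate with inputs $\sum_ju_j$ and $\sum_ju'_j$, agent $j$ computes $u_ju'_j$. Each cross term $u_ju'_{j'}$ uses a fresh product link from $j$ to $j'$. The sender broadcasts $s=u_j+f$, and the receiver broadcasts $s'=u'_{j'}+e$. They add
$$u_js'+w_0\qquad\text{and}\qquad se+w_e$$
to their respective shares of the gate's output. By (2), these two terms sum to $u_ju'_{j'}$.

To deliver a bit of $K_i$, the agents use fresh pads $p_{jj'}=p_{j'j}$. Each $j\ne i$ broadcasts its share plus $\sum_{j'\ne j}p_{jj'}$. Agent $i$ recovers the bit by adding these messages, its own share, and its own pads.

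**Play phase.** Old records are erased. For each link, the sender draws $\lambda$ row indices and the receiver draws $\lambda$ column indices, independently and uniformly. At each of the $T$ stages, agent $i$ does three things:

- It plays the next action in the queue from the previous period.
- It appends $\alpha_i(\phi(K_i(z)))$ to a new queue, where $z$ denotes the current lanes.
- It records the arriving entries of $X$ that lie in its chosen rows and columns.

Payoffs in this phase are ignored. In the first period, the old records and the old queue have fixed default values.

### D. Main results

**Theorem 1.** *Fix the action sets and $\varepsilon,\theta\in(0,1)$. There are constants $c,\gamma>0$ and $b_0,m_0$ with the following property. If $m\ge m_0$ and $b_0\le b\le m^\gamma$, the algorithm above is a completely uncoupled rule with memory $m$. In every $\theta$-connected game, its target $q$ is an $\varepsilon$-correlated equilibrium with $\sum_iU_i(q)\ge\mathrm{OPT}-\varepsilon$. Moreover, for every $H\ge m$:*

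1. *$\frac1H\sum_{t\le H}\|\mathrm{Law}(a(t))-q\|\le\varepsilon$.*
2. *Every adviser with memory $M\le cmb$, including an outside observer, has $\frac1H\sum_{t\le H}\Lambda(t)\le\varepsilon$.*
3. *Every agent has $\mathrm{Reg}_H\le4\varepsilon$ against every adviser with memory $M\le cmb$.*

The order $mb$ cannot be improved, even by rules tailored to the game.

**Theorem 2.** *For every game and every $\varepsilon>0$, there are $\varepsilon'>0$ and $C$ with the following property. Consider any rule with memory $m\ge1$ and a signal of $b\ge0$ bits. The rule may depend on the game, observe joint actions, and start from correlated states. There are advisers with memory at most $Cm(b+1)$, one per agent, such that for every $H\ge Cm$, if all their regrets are at most $\varepsilon'$, then $\bar q_H$ is within $\varepsilon$ of the convex hull of the Nash equilibrium distributions.*

Call a rule or adviser *logarithmic* if it uses $O(\log t)$ bits at time $t$. This allows any fixed number of counters, as in fictitious play or regret matching. Say that a rule has *no logarithmic regret* if $\limsup_H\mathrm{Reg}_H\le0$ for every agent and every logarithmic adviser.

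**Corollary 1.**

*(a) Suppose the signal is uniform on $[0,1]$. There is a completely uncoupled logarithmic rule, depending only on the action sets, such that in every interdependent game it has no logarithmic regret and $\bar q_H$ converges to the set of efficient correlated equilibria.*

*(b) Suppose the signal has a fixed number of bits, possibly zero. In any game, under any logarithmic rule with no logarithmic regret, $\bar q_H$ converges to the convex hull of the Nash equilibrium distributions.*

The proofs are in the Appendix. Three remarks clarify their scope.

First, taking $b=\lfloor m^\gamma\rfloor$ defeats advisers with memory of order $m^{1+\gamma}$. Such an adviser has more memory than all the agents together and can read its own agent's key.

Second, because payoffs in play phases are ignored, an agent who actually followed its adviser during those phases would not change anyone else's behavior. Part 3 of Theorem 1 then bounds its realized expected gain. Manipulation of the talk phase, such as misreporting payoffs, is not covered. Shah and Marden [23] prove that completely uncoupled learning of welfare-maximizing actions is always open to manipulation of this kind.

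Third, the constants are poor. In particular, our $\gamma$ is exponentially small in the dimension $d$ of Lemma 1. The theorems identify an order of growth and do not provide practical parameters.

### E. Illustrative example

In Shapley's game, the keys can be simplified. Let the lanes be single bits, and let $W$ be a uniformly random affine function of the lanes over $\mathbb Z_3$. Suppose Row holds $W(z)$ and Column holds $W(z)+z^J$.

Each key is uniform and independent of $J$. Row's action is uniform, and Column's action exceeds it by the fair bit $z^J$. The joint action is therefore uniform on the six nonzero cells.

To gain, Row's adviser must predict $z^J$. After $T$ signals, its memory and Row's queue together hold at most $M+2T$ bits, chosen without knowledge of $J$. By Lemma 3 below, its suggestions earn at most
$$\frac12+\sqrt{\frac{M+2T}{LT}}$$
per stage on average. In contrast, an adviser that stores all $LT$ lane bits identifies $J$ after $O(\log L)$ plays with high probability, and earns $1$ for the rest of the batch.

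## IV. Conclusion

For agents with bounded memory, a public signal can approximately replace the private recommendations of a mediator. In the range $b_0\le b\le m^\gamma$, payoff-based learners can sustain approximately efficient correlated play against advisers with a small multiple of $mb$ bits. Against a large multiple, only approximate mixtures of Nash equilibria remain. The threshold for longer signals is open. So is the extension to noisy payoffs and to agents who depart from the talk phase.

## Appendix

### A. Background: two bounded storage estimates

We write $\mathrm{Ent}$ for entropy and $I$ for mutual information. With relative entropy measured in bits, Pinsker's inequality implies $\|p-p'\|\le\sqrt{\mathrm{KL}(p\,\|\,p')}$. The next two estimates are of a standard kind in the bounded storage model [9], [24]. We prove the forms we need.

**Lemma 3.** *Let $Z=(z_t^\ell)_{t\le T,\,\ell\le L}$ consist of independent uniform $r$-bit strings, and let $J$ be uniform on $\{1,\dots,L\}$. Suppose $V$, $J$, and $Z$ are mutually independent, and $Y$ is a function of $(V,Z)$ with at most $2^{M'}$ values. Put $v_t=z_t^J$. Then*
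$$\frac1T\sum_{t\le T}\mathbb E\,\|\mathrm{Law}(v_t\mid V,J,Y,v_{<t})-\mathrm{Unif}\|\le\sqrt{\frac{M'}{LT}} .$$

*Proof.* The sequences $Z^\ell=(z_t^\ell)_t$ are independent given $V$. Hence
$$\sum_\ell I(Z^\ell;Y\mid V)\le I(Z;Y\mid V)\le M'.$$
Since $J$ is independent of $(V,Z)$, the chain rule gives
$$\sum_t\bigl[r-\mathrm{Ent}(v_t\mid V,J,Y,v_{<t})\bigr]=I(Z^J;Y\mid V,J)\le M'/L .$$
Each summand is an expected relative entropy from the uniform law. Pinsker's and Jensen's inequalities finish the proof. ∎

**Lemma 4.** *Let $X$ be uniform on $\{0,1\}^\nu$, and let $Y$ be a function of $X$ with at most $2^{M'}$ values. Independently of $X$, draw at most $\mu$ independent lists, each of $\lambda$ independent uniform positions. Given $Y$ and the lists, the expected distance from uniform of the vector of parities of $X$ on these lists is at most*
$$\tfrac12\sqrt{2^\mu\bigl(2^{-\lambda}+2^{M'+1}e^{-\nu/8}\bigr)} .$$

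*Proof.* Let $X'$ be a conditionally independent copy of $X$ given $Y$, and put $D=\frac1\nu\sum_l(-1)^{X_l+X'_l}$. For fixed $X$, Hoeffding's inequality shows that at most a fraction $2e^{-\nu/8}$ of all strings $X'$ give $|D|>1/2$. Conditioning on $Y=y$ multiplies the probability of this set by at most $1/\Pr[Y=y]$. Averaging over $y$ gives
$$\Pr[|D|>1/2]\le2^{M'+1}e^{-\nu/8}.$$

A nontrivial Fourier coefficient of the conditional law of the parity vector is the bias of a parity on $\lambda'\ge\lambda$ independent uniform positions. Its expected square is
$$\mathbb E\,D^{\lambda'}\le2^{-\lambda}+2^{M'+1}e^{-\nu/8}.$$
By Parseval's identity and Cauchy–Schwarz, the distance from uniform is at most half the square root of the sum of the squared nontrivial coefficients. There are fewer than $2^\mu$ of them. Apply Jensen's inequality. ∎

### B. Proof of Theorem 1

The proof has five parts:

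1. Construct the keys.
2. Verify the target and the resource bounds.
3. Show that the talk phase hides $J$.
4. Bound the leakage within one batch.
5. Average over time.

*Part 1: Constructing the keys*

*Proof of Lemma 1.* Let $\Gamma$ be the group of all permutations of $\Omega$. We build triangular permutations $\tau_s$ of $\mathbb F_2^l$ and a map $\psi:\mathbb F_2^l\to\Gamma$ by induction on $l$. Define the *defect* of a pair $(x,s)$ to be
$$\psi(\tau_sx)^{-1}\,\sigma_s\,\psi(x)\in\Gamma .$$
Call the pair *bad* if its defect is not the identity. Let $E_l$ be the number of bad pairs divided by $2^l$. For $l=0$, any choice of $\psi$ gives $E_0\le|\mathcal S|$.

Given level $l$, let $g$ be the most frequent defect among bad pairs. For $h\in\{0,1\}$, define
$$\tau_s'(x,h)=\bigl(\tau_sx,\;h+\mathbf 1\{(x,s)\text{ is bad with defect }g\}\bigr),\qquad \psi'(x,h)=\psi(x)g^h .$$
If there are no bad pairs, use the same formulas with $g$ equal to the identity. The new permutations are triangular.

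Each old pair has two lifts, one for each $h$. Both lifts of a good pair have defect $g^{-h}g^h$, so they are good. For a bad pair with defect $g$, the lift with $h=0$ has defect $g^{-1}g$, so it is also good. At least a fraction $1/R!$ of the bad pairs have defect $g$. Therefore
$$E_{l+1}\le\Bigl(1-\frac1{2\,R!}\Bigr)E_l ,$$
and $E_d\le\delta$.

Set $\phi(x)=\psi(x)(1)$. A good pair satisfies $\psi(\tau_sx)=\sigma_s\psi(x)$, and hence $\phi(\tau_sx)=\sigma_s\phi(x)$. At most a fraction $E_d$ of the points belong to a bad pair. ∎

*Proof of Lemma 2.* (a) The $l$-th coordinate of $\tau_{i,v}(x)$ is $x_l$ plus a multilinear polynomial in $x_1,\dots,x_{l-1}$ and the $r$ bits of $v$. After substituting $x=W(z)$ and $v=z^J$, this added polynomial has degree at most
$$r+\sum_{l'<l}2^{l'-1}r=2^{l-1}r .$$
Thus, for each fixed $J$, the map $W\mapsto K_i$ sends $\mathcal P$ into itself. It is injective because every $\tau_{i,v}$ is a permutation, so it is a bijection. Hence $K_i$ is uniform given $J$.

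The degrees and the dimension $d$ do not depend on $L$. For each value of $J$, the keys are therefore obtained by a bounded number of additions and multiplications of polynomials with polynomially many coefficients. Computing all $L$ cases and selecting by $J$ gives the circuit.

(b) If $\xi=K_i(z)$ and $v=z^J$, then $W(z)=\tau_{i,v}^{-1}\xi$. So we may take
$$F_i(\xi,v)=\bigl(\alpha_j(\phi(\tau_{j,v}\tau_{i,v}^{-1}\xi))\bigr)_{j\in N}.$$
For independent uniform $\xi$ and $v$, the point $x=\tau_{i,v}^{-1}\xi$ is uniform. With probability at least $1-\delta$, it satisfies all the identities of Lemma 1. On this event, since $\alpha_j\circ\sigma_j=\alpha_j$,
$$F_i(\xi,v)=\alpha(\phi(x))=\alpha(\sigma_i^{-v}\phi(\xi)).$$
For fixed $\xi$, the point $\sigma_i^{-v}\phi(\xi)$ is within $R/2^r\le\delta$ of uniform on its cycle. The map $\alpha$ carries the uniform law on that cycle to $q(\cdot\mid\alpha_i(\phi(\xi)))$. Adding the two errors proves the claim. ∎

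*Part 2: The target and the resource bounds*

*Broadcast.* If the speaker's bit is $0$, every sweep follows the schedule and no flag is raised. Suppose it is $1$. If $j\to i$ is an arc, then $\hat U_i$ depends on $a_j$, because $\eta\le\theta$. Hence $\hat U_i(a_j+1,a_{-j})\ne\hat U_i(a)$ for some $a$. A raised flag at $j$ therefore raises the flag at $i$ during $j$'s next sweep. By strong connectivity, all flags are raised after $n-1$ rounds.

A broadcast takes at most $n^2|\mathcal A|$ stages. Its actions and flags are determined by the game, the speaker, and the bit.

*Target.* Round an efficient correlated equilibrium to a distribution $q'$ with denominator $R$, at distance at most $|\mathcal A|/(2R)=\eta/2$. Then $q'$ is an $\eta$-correlated equilibrium of $U$. Rounding the payoffs changes each deviation gain by at most $\eta$. So $q'$ is feasible in the selection step, and the selected $q$ is a $3\eta$-correlated equilibrium of $U$. Also,
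$$\sum_iU_i(q)\ge\sum_i\hat U_i(q)\ge\sum_i\hat U_i(q')\ge\mathrm{OPT}-\tfrac32n\eta .$$
Both $3\eta$ and $\frac32n\eta$ are at most $\varepsilon$.

*Resources.* By Lemma 2(a), there is a constant $\beta\ge1$ such that the number of wires and the number $\mu$ of links are at most $b^\beta$. Set
$$\gamma=\frac1{8\beta+2},\qquad b_0=\Bigl\lceil\frac{8rd}{\delta^2}\Bigr\rceil,\qquad c=\frac{\delta^3}{56\,r|\mathcal A|}.$$
All records together, including their indices, occupy
$$S\le2\mu\lambda(B+\log B)=O\bigl(b^{2\beta}\sqrt{bm}\bigr)=O(m^{3/4})$$
bits. The talk phase, padded to a fixed length, lasts $O(\mu\lambda\log m)=O(m^{1/4}\log m)$ stages. This is at most $\delta T$ for large $m$.

An agent's two queues use at most $2T|\mathcal A|\le m/3$ bits. Its records, tables, shares, key, messages, and counter use $o(m)$ bits. Hence the rule has memory $m$ when $m_0$ is large.

For large $m$ we have $T\ge\delta m/(7|\mathcal A|)$, so $M\le cmb$ implies $M\le\delta^2bT/(8r)$. Since $L>b/(4r)$ and $B^2>bT/8$, we obtain, after increasing $m_0$,
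$$\frac{M+dT}{LT}\le\delta^2,\qquad M+S\le\frac{B^2}{10},\qquad \mu\le\frac{B^2}{20}. \tag{3}$$
With $\nu=B^2$ and $M'=M+S$, the bound in Lemma 4 is then at most
$$\tfrac12\sqrt{\delta^2+2^{\,1-0.03B^2}}\le\delta . \tag{4}$$

*Part 3: The talk phase hides the lane*

Fix $i\in\{0,\dots,n\}$, an adviser for $i$ with memory $M\le cmb$, and a period $k\ge1$. The batch played in period $k+2$ is generated by:

- the matrix $X$ and the recording indices of period $k$;
- the private randomness of the talk phase of period $k+1$;
- the lanes $Z=(z_1,\dots,z_T)$ of the play phase of period $k+1$.

Different batches use independent randomness, and no batch affects the computation of another. We fix all randomness outside this batch, including unused signal bits and the adviser's coins and initial state. The adviser is now deterministic. Our bounds will hold for every such fixing, and hence without it, by convexity of total variation.

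Let $y'$ be the adviser's state at the end of period $k$. It is a function of $X$ and agent $i$'s recording indices. Define two views:

- $V_0$ consists of $y'$, agent $i$'s records, all announced lists, and the bits $e$ of the product links on which $i$ is the receiver.
- $V$ consists of $V_0$, agent $i$'s initial shares, all messages of key generation, and $K_i$.

The view $V$ determines everything the adviser sees in the talk phase of period $k+1$. For $i=0$ there are no records or shares, and we include $K_0$ as extra information.

**Lemma 5.** *There is a modified experiment in which the keys still satisfy (1), $K_i$ is uniform, and $J$ is uniform and independent of $V$. The law of $(V,J)$ in this experiment is within $\delta$ of its true law.*

*Proof.* Call the following bits *hidden*: the bit $f$ of each product link whose sender is not $i$, and the pad of each pad link not involving $i$. Let $\Xi$ consist of $V_0$ and the pair $(e,w_e)$ of every product link.

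We first show that the hidden bits are nearly uniform given $\Xi$. Associate with a hidden $f$ the position list $(\rho_l,\kappa_l^{1-e})_l$, and with a hidden pad the position list $(\rho_l,\kappa_l)_l$. Condition on all bits $e$ and on all row and column lists that do not occur in these position lists. This fixes every index recorded by $i$ and every recorded column index of a product link. The associated position lists remain independent, uniform, and independent of $X$.

Let $Y$ consist of $y'$, the entries recorded by $i$, and the entries recorded by all receivers of product links. Under our conditioning, $Y$ is a function of $X$ with at most $2^{M+S}$ values. Moreover, $\Xi$ is a function of $Y$ and the associated position lists. By Lemma 4 and (4), the parities on those lists are within $\delta$ of uniform given $\Xi$, on average. These parities are the hidden pads and the bits $w_{1-e}$. Since $f=w_e+w_{1-e}$, the same bound holds for the hidden bits.

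In the modified experiment, replace the hidden bits by fresh independent uniform bits, and let each sender use $w_0=w_e+ef$. Equation (2) still holds, so the protocol still computes (1). In both experiments, the run is the same function of $\Xi$, the hidden bits, and the independent initial shares. The two laws of $(V,J)$ are therefore within $\delta$.

It remains to prove independence in the modified experiment. There are three kinds of messages from agents other than $i$.

*Messages at AND gates.* Each such message is a share plus a mask. The mask is either a hidden $f$ or the bit $e$ of a receiver other than $i$. The bits $e$ are independent of $X$ and the announced lists, because recorded lists and decoys have the same law. Thus the masks are jointly uniform and independent of $X$, the lists, $V_0$, and the initial shares. The share being masked depends only on masks from earlier links. Consequently, these messages are jointly uniform and independent of $V_0$ and the initial shares. Agent $i$'s own shares and messages are determined by $V_0$, its initial shares, and the preceding messages.

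*Delivery to an agent $j'\ne i$.* The message of each $j\notin\{i,j'\}$ contains the hidden pad $p_{jj'}$, which appears in no other message. These messages are fresh uniform bits.

*Delivery to agent $i$.* The hidden pads among the other agents make their messages uniform subject to their sum. That sum is determined by the relevant bit of $K_i$, agent $i$'s share, and agent $i$'s pads.

It follows that $V$ can be generated from $V_0$, agent $i$'s initial shares, and $K_i$, using randomness independent of $(W,J)$. Because $n\ge2$, the pair consisting of $V_0$ and agent $i$'s initial shares is independent of $(W,J)$. By Lemma 2(a), $K_i$ is uniform and independent of $J$. Hence $V$ is independent of $J$. ∎

*Part 4: Leakage within one batch*

Work first in the modified experiment, where $V$, $J$, and $Z$ are mutually independent. For $1\le t\le T$, put $\xi_t=K_i(z_t)$ and $v_t=z_t^J$. Let $y''$ be the adviser's state at the end of period $k+1$. Then
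$$Y=(y'',\xi_1,\dots,\xi_T)$$
is a function of $(V,Z)$ with at most $2^{M+dT}$ values. Here the delay is used: the joint actions in this play phase belong to an earlier batch, which has been fixed.

The $t$-th joint action in the play phase of period $k+2$ is $F_i(\xi_t,v_t)$. Let
$$\mathcal G_t=(V,J,Y,v_1,\dots,v_{t-1}).$$
This determines $y''$, agent $i$'s queue, and all earlier joint actions of the batch. It therefore determines the adviser's observation at that stage. By data processing and the triangle inequality, the leakage at that stage is at most
$$\mathbb E\,\|\mathrm{Law}(v_t\mid\mathcal G_t)-\mathrm{Unif}\|+\mathbb E\,\|Q_i(\xi_t)-q(\cdot\mid\alpha_i(\phi(\xi_t)))\| .$$

By Lemma 3 and (3), the first term averages to at most $\delta$ over the batch. The key $K_i$ is uniform on $\mathcal P$ and independent of $z_t$. Since $\mathcal P$ contains all constant maps, $\xi_t$ is uniform. By Lemma 2(b), the second term is at most $2\delta$.

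The observation and the joint action are the same functions of $(V,J,Z)$ in the true and modified experiments. By Lemma 5, returning to the true experiment changes each of the two laws in the definition of leakage by at most $\delta$. The true average leakage over this play phase is thus at most $5\delta$.

*Part 5: Averaging over time*

Let $H\ge m$. The first two periods and a final incomplete period contain at most $6T\le\delta H$ stages. The other talk phases contain at most $\delta H$ stages. Leakage never exceeds $1$, so its average is at most $7\delta=\varepsilon$. This proves part 2 of the theorem. Part 1 follows by taking $i=0$ and discarding the observation.

For part 3, we may fix the adviser's coins. Define
$$g_i(a_i)=\max_{a_i'}\sum_aq(a\mid a_i)\,[U_i(a_i',a_{-i})-U_i(a)]\in[0,1].$$
Its expectation under $q$ is at most $\varepsilon$. The gain from a suggestion lies in $[-1,1]$, so replacing $a(t)$ by $a^*(t)$ changes its expectation by at most $2\Lambda(t)$. The expected gain at time $t$ is therefore at most
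$$2\Lambda(t)+\mathbb E\,g_i(a_i(t))\le2\Lambda(t)+\varepsilon+\|\mathrm{Law}(a(t))-q\| .$$
Averaging gives $\mathrm{Reg}_H\le4\varepsilon$. ∎

### C. Proof of Theorem 2

For a product distribution $\pi$, define
$$\mathrm{gap}(\pi)=\sum_i\Bigl[\max_{a_i}U_i(a_i,\pi_{-i})-U_i(\pi)\Bigr].$$
This function is continuous and nonnegative, and it vanishes exactly at Nash equilibria.

Fix $\zeta>0$ and divide time into windows of length $P=\lceil nm/\zeta^2\rceil$. Within a window, let $s$ be the joint state at its start. Let $h_t$ consist of the window's signals up to time $t$ and its joint actions before time $t$.

Given $s$ and the signals, the probability of any collection of state paths and joint actions is a product of $n$ factors. The $i$-th factor involves only agent $i$'s state path and the public record. Hence the agents' states are independent given $(s,h_t)$, and
$$\pi_t=\mathrm{Law}(a(t)\mid s,h_t)$$
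is a product distribution.

Let $\mathbb P_s$ be the law of the window's public record when the window starts from $s$. Let $\bar{\mathbb P}$ be the uniform mixture of these $2^{nm}$ laws, and let $p_t$ be the conditional law of $a(t)$ given $h_t$ under $\bar{\mathbb P}$. Since $\bar{\mathbb P}\ge2^{-nm}\mathbb P_s$, the chain rule gives
$$\sum_t\mathbb E_s\,\mathrm{KL}(\pi_t\,\|\,p_t)=\mathrm{KL}(\mathbb P_s\,\|\,\bar{\mathbb P})\le nm .$$
By Pinsker's inequality and Cauchy–Schwarz, the sum of $\mathbb E\|\pi_t-p_t\|$ over the window is at most $\sqrt{Pnm}\le\zeta P$.

Agent $i$'s adviser stores the public record of the current window and suggests a best reply to the marginal of $p_t$ on $\mathcal A_{-i}$. This needs at most $P(b+\lceil\log|\mathcal A|\rceil)$ bits. Given $(s,h_t)$, its suggestion earns within $2\|\pi_t-p_t\|$ of a best reply to $\pi_t$. Summing over agents and windows yields
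$$\sum_{t\le H}\mathbb E\,\mathrm{gap}(\pi_t)\le H\sum_i\mathrm{Reg}^i_H+2n\zeta(H+P), \tag{5}$$
where $\mathrm{Reg}^i_H$ is the regret against agent $i$'s adviser.

By compactness, there is $g>0$ such that every product distribution with gap below $g$ is within $\varepsilon/2$ of a Nash equilibrium. Take $\varepsilon'=g\varepsilon/(4n)$ and $\zeta=g\varepsilon/(16n)$. If $H\ge P$ and all regrets are at most $\varepsilon'$, then (5) bounds the average expected gap by $g\varepsilon/2$.

By Markov's inequality, at a uniformly chosen time the gap is at least $g$ with probability at most $\varepsilon/2$. Now $\bar q_H=\frac1H\sum_t\mathbb E\,\pi_t$. Replacing each $\pi_t$ by a nearest Nash equilibrium changes this mixture by at most $\varepsilon$. Since $P=O(m)$, a suitable $C$ gives both the memory bound and the horizon bound. ∎

### D. Proof of Corollary 1

Let epoch $k$ consist of the times $2^k\le t<2^{k+1}$.

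(a) For a fixed integer $j\ge2$, take the constants of Theorem 1 with $\varepsilon=\theta=1/j$, and set $m=k$ and $b=\lfloor k^\gamma\rfloor$. For all large $k$, we have $m\ge m_0$, $b\ge b_0$, and $cb\ge j$. We may therefore choose $j(k)\to\infty$ so that these conditions hold with $j=j(k)$ for all large $k$.

In each such epoch, restart the corresponding algorithm, using the first $b$ binary digits of the signal. Play fixed actions in the earlier epochs. This rule is logarithmic and depends only on the action sets.

Fix an interdependent game and a logarithmic adviser. For large $k$, the game is $1/j(k)$-connected, and the adviser's memory in epoch $k$ is $O(k)$, which is at most $cmb$. The unused digits of the signal act as coins for the adviser. By Theorem 1, its total expected gain over the first $h$ stages of the epoch is at most $4h/j(k)+k$. The term $k$ covers the case $h<m$. Summing over epochs gives $\limsup_H\mathrm{Reg}_H\le0$.

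In the same way, $\bar q_H$ is within $o(1)$ of the time-weighted average of the targets $q_k$. Every limit point of $(q_k)$ is a correlated equilibrium with welfare at least $\mathrm{OPT}$. So $q_k$ converges to the set of efficient correlated equilibria. This set is convex, and hence $\bar q_H$ converges to it as well.

(b) Fix $\zeta>0$ and use the advisers from Theorem 2 in each epoch, with $m=O(k)$. They are logarithmic because $b$ is fixed. Summing (5) over epochs, with its last term now equal to $2n\zeta(H+O(\log^2H))$, gives
$$\limsup_{H\to\infty}\frac1H\sum_{t\le H}\mathbb E\,\mathrm{gap}(\pi_t)\le2n\zeta .$$
Given $\varepsilon>0$, choose $\zeta$ as in the proof of Theorem 2. The same argument shows that $\bar q_H$ is eventually within $\varepsilon$ of the convex hull of the Nash equilibrium distributions. ∎
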